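# Oracle Complexity Determines Smooth Non-Convex Regret up to Logarithmic Factors, with Applications in Time-Varying Portfolio Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-information online learning with bounded, smooth, non-convex losses on a convex body $K\subset\mathbb R^n$. Smoothness is measured in the norm with unit ball $K-K$. Let $q(\varepsilon)$ be the number of queries a randomized algorithm needs to find an $\varepsilon$-global minimum of one such function. For every $K$ and every fixed integer order of smoothness, we prove that the minimax regret over $T$ rounds equals

$$\sup_{0<\varepsilon\le1}\ \varepsilon\,\min\Big\{T,\sqrt{T\ln(2+q(\varepsilon))}\Big\}$$

up to factors polylogarithmic in $n$ and $T$. The lower bound holds for i.i.d. losses. The upper bound is attained by a multiplicative weights update with several temperatures, which need not run in polynomial time.

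For smoothness of order at least two, we deduce a geometric description of the bodies that admit regret $\mathrm{polylog}(n)\,T^{1-\Omega(1)}$. For order two on the simplex with $m$ vertices, the regret is at most $3\sqrt{T\ln m}$. On that simplex with $m\ge T$, the Gibbs law targeted by Langevin methods has worst-case regret $\Omega(\min\{T,T^{2/3}\ln^{1/3}m\})$, for every prior and every fixed temperature.

## 1 Introduction

This paper concerns non-convex optimization in a time-varying environment. In round $t$ a learner chooses a probability measure $\mu_t$ on a convex body $K\subset\mathbb R^n$. It then sees a smooth loss function $f_t$ and pays $\langle\mu_t,f_t\rangle=\int f_t\,d\mu_t$. Its regret against the global optimum is

$$\sum_{t=1}^T\langle\mu_t,f_t\rangle-\min_{x\in K}\sum_{t=1}^Tf_t(x).\tag{1}$$

For bounded linear losses on the simplex $\Delta_m$ with $m$ vertices, the Multiplicative Weights Update (MWU) has regret $O(\sqrt{T\ln m})$ [2]. Feng, Wang and Xie [10] adapt MWU to non-convex objectives by adding noise scaled to the Shahshahani geometry. They apply the resulting Langevin MWU to polynomial portfolios and leave the time-varying problem open.

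For general non-convex losses, the regret bounds we know are polynomial in the dimension. They say nothing when $T<n$, and they do not distinguish a simplex from a Euclidean ball. For convex losses, the effect of the geometry is described by martingale type [21]. We give a corresponding description for smooth non-convex losses.

| Method | Domain | Losses | Regret |
|---|---|---|---|
| MWU [2] | $\Delta_m$ | linear | $O(\sqrt{T\ln m})$ |
| Continuous Hedge [15, 16] | convex body | Lipschitz | $\tilde O(\sqrt{nT})$ |
| Perturbed leader [23] | bounded set | Lipschitz | $O(n^{3/2}\sqrt T)$ |
| This work | $\Delta_m$, $T\ge\ln m$ | smooth, order 2 | $\Theta(\sqrt{T\ln m})$ |
| This work | every convex body | smooth, any integer order | optimal up to logarithms |

*Table 1: Comparison with earlier regret bounds.*

**Theorem 1.1 (Informal).** *Consider bounded losses on a convex body $K$ that are smooth in the norm of $K-K$. Up to logarithmic factors, the minimax regret is that of the hardest of the following experts problems: $2+q(\varepsilon)$ experts with losses of size $\varepsilon$. Here $q$ is the oracle complexity of offline global optimization on $K$.*

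So any offline optimizer yields an online learner whose regret depends only on the logarithm of its query count. Conversely, any oracle lower bound yields a regret lower bound. For smoothness of order $s\ge2$ we obtain two consequences.

- Regret $\mathrm{polylog}(n)\,T^{1-\Omega(1)}$ is possible exactly when $K$ has $\eta$-approximations by polytopes with $\exp(\mathrm{poly}(\ln n,1/\eta))$ vertices.
- On the $\ell_p$ ball the regret is $\sqrt T+(1-1/p)^s\min\{T,\sqrt{nT}\}$, up to logarithms.

For $s=2$ we also show that no Gibbs rule with a fixed temperature attains the optimal rate on high-dimensional simplices.

**Other related works.** Global guarantees for Langevin methods are proved in [19]. Reductions from online to offline non-convex optimization appear in [1, 23]. Those reductions are oracle-efficient, and ours is not. Sequential complexities bound the regret of abstract classes [20], but must still be evaluated for the class at hand. For convex problems, oracle complexity is related to learning complexity in [22], without the logarithm that appears here. Dimension-free statistical bounds for structured non-convex models are given in [11]. Small covers for polynomials of fixed degree are constructed in [7, 4].

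Several of our tools have precedents.

- Hidden bumps are the classical source of oracle lower bounds [17], and sums of bumps give the learning lower bounds of [9].
- Our priors are analogues of the fractional covers and maximin volumes of bandit theory [6, 13].
- Deriving a reproducing formula by duality is the norming-set method [14].
- Multiscale entropies and online chaining appear in [3, 5].
- On polytopes we use Maurey's sampling [18], with a halving step as in multilevel Monte Carlo [12].

## 2 Preliminaries

### 2.1 Smooth functions on a convex body

Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior. Simplices are viewed inside their affine hulls. Let $\|\cdot\|$ be the norm with unit ball $K-K$. Then $K$ has diameter one, and for $\eta\le1$ it has an $\eta$-net with at most $(3/\eta)^n$ points. On $\Delta_m$ this norm is the total variation norm.

Fix an integer $s\ge1$. For $f$ of class $C^s$ near $K$, let $[f]_i=\sup_{x\in K}\|D^if(x)\|$, using the operator norm of multilinear forms. The class of losses is

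$$\mathcal F_s=\{f:\ [f]_0\le1,\ [f]_s\le1\}.$$

Positive constants $c,C$ depend only on $s$ and may change from line to line.

**Lemma 2.1.** *If $0<r\le1$, $[h]_0\le1$ and $[h]_s\le r^{-s}$, then $[h]_i\le Cr^{-i}$ for all $i\le s$. In particular, every $f\in\mathcal F_s$ is $C$-Lipschitz.*

We use the chain rule in the following form. Suppose that $\lambda\ge1$, and that $\|D^ih(x)\|\le Cr^{-i}$ and $|\psi^{(i)}(h(x))|\le C\omega\lambda^i$ for $1\le i\le s$. Then

$$\|D^i(\psi\circ h)(x)\|\le C\omega(\lambda/r)^i\qquad(1\le i\le s).\tag{2}$$

Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function that equals $0$ on $(-\infty,3/4]$ and $1$ on $[1,\infty)$.

### 2.2 Regret and oracle complexity

**Minimax regret.** Let $R_T$ be the infimum, over learners, of the supremum of (1) over $f_1,\dots,f_T\in\mathcal F_s$. The measure $\mu_t$ may depend on $T$ and on $f_1,\dots,f_{t-1}$. We write $F_t=f_1+\dots+f_t$.

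**Oracle complexity.** A query at $x\in K$ returns $f(x),Df(x),\dots,D^sf(x)$. A randomized adaptive algorithm is *$\varepsilon$-accurate* if, for every $f\in\mathcal F_s$, it outputs $\hat x\in K$ with $f(\hat x)\le\min_Kf+\varepsilon$ with probability at least $1/2$. Let $q(\varepsilon)$ be the least query budget of such an algorithm. Searching a net gives $q(\varepsilon)\le(C/\varepsilon)^n$ for $\varepsilon\le1$.

**KL divergence.** By Pinsker's inequality, $\mathrm{KL}(\cdot\|\rho)$ is $1$-strongly convex in the $\ell_1$ norm.

## 3 Main Results

### 3.1 From Langevin MWU to multi-temperature MWU

Langevin MWU is designed to sample from a density proportional to $e^{-\beta f}$. Applied to the cumulative loss, its target is the *Gibbs rule*

$$d\mu_t\propto e^{-\beta F_{t-1}}d\pi,\qquad\text{equivalently}\qquad\mu_t=\arg\min_\mu\ \langle\mu,F_{t-1}\rangle+\beta^{-1}\mathrm{KL}(\mu\|\pi),\tag{3}$$

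where $\pi$ is the normalized Shahshahani volume. We replace this single entropy by the entropies of several randomized images of $\mu$, each at its own temperature.

> **Algorithm 1: Multi-temperature MWU**
>
> **Input:** a finite list $Y$ of points of $K$. For each level $j$: a distribution $\rho_j$ of full support on a finite set $\Omega_j$, a map $\kappa_j$ from $Y$ to distributions on $\Omega_j$, and an inverse temperature $\beta_j>0$.
>
> For a distribution $\mu$ on $Y$, write $\mu^j=\sum_y\mu(y)\kappa_j(y)$.
>
> **In round $t$,** play
> $$\mu_t\in\arg\min_\mu\ \langle\mu,F_{t-1}\rangle+\sum_j\beta_j^{-1}\mathrm{KL}(\mu^j\|\rho_j).$$

**Lemma 3.1.** *Suppose $\mathrm{KL}(\kappa_j(y)\|\rho_j)\le H_j$ for all $y\in Y$. Suppose also that for each loss $f$ there are functions $g_j:\Omega_j\to[-b_j,b_j]$ with*

$$\Big|f(y)-\sum_j\langle\kappa_j(y),g_j\rangle\Big|\le\eta\qquad(y\in Y).\tag{4}$$

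*With $\beta_j=b_j^{-1}\sqrt{2H_j/T}$, Algorithm 1 has regret at most $2\eta T+\sum_jb_j\sqrt{2TH_j}$ against every point of $Y$.*

### 3.2 Main theorem

Define

$$\Psi_T=\sup_{0<\varepsilon\le1}\ \varepsilon\min\Big\{T,\sqrt{T\ln(2+q(\varepsilon))}\Big\}.$$

**Theorem 3.2.** *For every convex body $K\subset\mathbb R^n$ and all integers $s,T\ge1$, the minimax regret for $\mathcal F_s$ satisfies*

$$\frac{c\,\Psi_T}{\ln^s(2nT)}\ \le\ R_T\ \le\ C\ln^{s+1}(2T)\,\Psi_T.$$

*Algorithm 1 attains the upper bound. The lower bound holds in expectation for i.i.d. losses.*

Thus adversarial losses are no harder than i.i.d. losses, up to logarithms. The factor in the upper bound does not depend on $n$.

We next relate $q$ to the shape of $K$. Let $V(\eta)$ be the least number of points of $K$ whose convex hull is within distance $\eta$ of every point of $K$.

**Theorem 3.3.** *Let $s\ge2$, $0<\varepsilon\le1$ and $r=\varepsilon^{1/s}$. Then*

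$$\ln V(Cr)-C\ln\frac{2n}\varepsilon\ \le\ \ln(2+q(\varepsilon))\ \le\ \frac C{r^2}\ln V(cr)+C\ln\frac{2n}\varepsilon.$$

**Corollary 3.4.** *Let $s\ge2$. For a sequence of convex bodies $K_n\subset\mathbb R^n$, the following are equivalent.*

1. *$R_T\le\mathrm{polylog}(n)\,T^{1-a}$ for some fixed $a>0$ and all $n,T$.*
2. *$\ln(2+q(\varepsilon))\le\mathrm{poly}(\ln n,1/\varepsilon)$.*
3. *$\ln V(\eta)\le\mathrm{poly}(\ln n,1/\eta)$.*

**Corollary 3.5.** *Let $s\ge2$ and $1\le p\le\infty$. On the unit ball of $\ell_p^n$, up to factors polylogarithmic in $nT$ and independent of $p$, the regret $R_T$ equals*

$$\sqrt T+(1-1/p)^s\min\{T,\sqrt{nT}\}.$$

### 3.3 Outline of proof

Let $\delta,\theta,\alpha\in(0,1]$. A *$\delta$-peak* is a function $h$ with $\max_Kh=[h]_0=1$ and $[h]_s\le1/\delta$. A *$(\delta,\theta,\alpha)$-prior* is a finitely supported distribution $\pi$ on $K$ such that

$$\pi\{h\ge1-\theta/2\}\ge\alpha\quad\text{for every $\delta$-peak }h.$$

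An optimizer that is run on the zero function must visit every peak with constant probability, since a well could be hidden there. Its trajectory therefore gives a prior.

**Lemma 3.6.** *There is $c_0=c_0(s)\in(0,1)$ such that, for all $\delta,\theta$, a $(\delta,\theta,\alpha)$-prior exists with $1/\alpha=2q(c_0\theta^s\delta)+2$.*

By duality, a prior reproduces all losses at once through a signed kernel.

**Lemma 3.7.** *If $\pi$ is a $(\delta,\theta,\alpha)$-prior, then for each $x\in K$ there is a function $\gamma_x$ with $|\gamma_x|\le1/\alpha$ and $\mathbb E_\pi|\gamma_x|\le1$ such that*

$$\big|f(x)-(1+\theta)\mathbb E_\pi[\gamma_xf]\big|\le\delta\quad\text{for all }f\in\mathcal F_s.$$

For the upper bound we compose these kernels over the scales $\delta=2^{-j}$. Taking $\theta$ of order $1/\ln T$ keeps their total mass bounded. The result is a decomposition (4) in which level $j$ has amplitude about $2^{-j}$ and entropy about $\ln q$ at the corresponding accuracy.

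The lower bound follows from two further lemmas.

**Lemma 3.8.** *If a $(\delta,1,\alpha)$-prior exists, then $\ln(2+q(5\delta))\le2\ln(1/\alpha)+C\ln(2n/\delta)$.*

**Lemma 3.9.** *For every $\delta$ there is an $\alpha$ such that a $(\delta,1,\alpha)$-prior exists and i.i.d. losses in $\mathcal F_s$ force expected regret at least*

$$\frac{c\,\delta}{\ln^s(2n/\delta)}\min\Big\{T,\sqrt{T\ln(1/\alpha)}\Big\}.$$

For Lemma 3.9, the minimax theorem supplies many peaks that overlap little, though they need not be disjoint. Raising them to a logarithmic power lets us add arbitrary subfamilies at a small cost in smoothness. Complete proofs are in the appendix.

## 4 Application in Portfolio Management

In this section $s=2$. On a polytope the kernels can be written explicitly, and the extra logarithms disappear.

**Theorem 4.1.** *If $K$ is a polytope with $V_0$ vertices, Algorithm 1 achieves regret at most $3\sqrt{T\ln V_0}$ on $\mathcal F_2$. On a product of $N$ simplices $\Delta_m$ with $m\ge2$,*

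$$R_T=\Theta\big(\min\{T,\sqrt{TN\ln m}\}\big).$$

Consider the polynomial portfolio loss of [10], with returns $r_t$, centering vectors $\bar r_t$ and preferences $\lambda_t$ that vary arbitrarily in time:

$$f_t(w)=-\lambda_{t,1}\langle w,r_t\rangle+\sum_{i=2}^d(-1)^i\lambda_{t,i}\langle w,r_t-\bar r_t\rangle^i.$$

Assume that $\lambda_t$ is a probability vector and that all entries of $r_t$ and $r_t-\bar r_t$ lie in $[-1/4,1/4]$. On $\Delta_m$, and on any convex body inside it, we have $[f_t]_0\le1/4$ and

$$[f_t]_2\le\max_{i\ge2}\ i(i-1)\,4^{-(i-2)}\cdot\tfrac14=\tfrac12.$$

Hence the regret against the best long-only portfolio of $m$ assets is at most $3\sqrt{T\ln m}$, for every degree $d$. Under position limits $w_a\le1/k$, with an integer $k<m$, there are $\binom mk$ vertices and the bound becomes $3\sqrt{Tk\ln(em/k)}$.

The polynomial form is not needed. Both bounds survive the addition of any time-varying cost $u_t(w)$ with $[u_t]_0,[u_t]_2\le1/2$.

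The choice of $\beta$ is raised as a question in [10]. In the time-varying problem, no fixed choice gives the optimal rate in high dimension.

**Theorem 4.2.** *Let $K=\Delta_m$ with $m\ge\max\{T,2\}$. For every probability measure $\pi$ on $K$ and every $\beta>0$, both possibly depending on $m$ and $T$, the Gibbs rule (3) has worst-case regret on $\mathcal F_2$ at least*

$$c\min\{T,\ T^{2/3}(\ln m)^{1/3}\}.$$

This statement concerns exact Gibbs sampling. It does not cover temperature schedules or particular discretizations.

## 5 Conclusion

For losses that are smooth in the norm of $K-K$, offline oracle complexity determines online regret up to logarithms on every convex body. On the simplex, the $\sqrt{T\ln m}$ rate of MWU survives without convexity, but a fixed-temperature Gibbs rule does not attain it.

Our results concern regret and not running time. The list $Y$ can be exponentially large, and the kernels for a general body come from a minimax argument. We leave open whether an oracle-efficient algorithm attains these rates, and which logarithms in Theorem 3.2 are necessary.

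## Appendix A: More Background

We use three standard facts.

**Sampling.** Let $Z_0,\dots,Z_k$ be a martingale in $K$ with deterministic $Z_0$ and steps of norm at most $\sigma$. Taylor's formula at each step gives

$$|\mathbb Ef(Z_k)-f(Z_0)|\le k\sigma^2[f]_2/2.\tag{5}$$

Let $v_1,\dots,v_k\in K$ be i.i.d. with mean $x$ and average $\bar v$. Taking $Z_l=x+\frac1k\sum_{i\le l}(v_i-x)$ gives

$$|\mathbb Ef(\bar v)-f(x)|\le[f]_2/(2k).\tag{6}$$

**Codes.** For $m\ge2$ there are at least $m^{N/6}$ words in $[m]^N$ with pairwise Hamming distance at least $N/4$. Indeed, each greedily chosen word excludes at most $1.76^N(m-1)^{N/4}\le m^{5N/6}$ words.

**Lemma A.1 (Shattering).** *Let $u_1,\dots,u_d\in\mathcal F_s$ and $a>0$. Suppose that for each $w\in\{0,1\}^d$ some point $x_w$ satisfies $u_b(x_w)=aw_b$ for all $b$. Then i.i.d. losses force expected regret at least $\frac a4\min\{T,\sqrt{dT}\}$.*

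*Proof.* By discarding functions, assume $d\le T$. Take $f_t=\sigma_tu_{b_t}$, where $\sigma_t\in\{\pm1\}$ and $b_t\in[d]$ are independent and uniform. The learner's expected loss is zero.

Put $S_b=\sum_t\sigma_t\mathbf 1\{b_t=b\}$ and $v=T/d\ge1$. Then $\mathbb ES_b^2=v$ and $\mathbb ES_b^4\le4v^2$, so Hölder's inequality gives $\mathbb E|S_b|\ge\sqrt v/2$. The comparator with $w_b=\mathbf 1\{S_b<0\}$ has expected loss at most $-ad\sqrt v/4$. ∎

An affine function with range $[0,1]$ on $K$ belongs to $\mathcal F_s$. Hence, already for i.i.d. losses,

$$R_T\ge\sqrt T/4.\tag{7}$$

## Appendix B: Missing Proofs

### Proof of Lemma 2.1

Fix $x\in K$ and $v\in K-x$. By Taylor's formula, the polynomial

$$t\mapsto\sum_{i<s}\frac{(rt)^i}{i!}D^ih(x)[v,\dots,v]$$

is bounded by $2$ on $[0,1]$. Its coefficients are therefore bounded by $C$. So $A=D^ih(x)$ satisfies $|A[v,\dots,v]|\le Cr^{-i}$.

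For $v_1,\dots,v_i\in K-x$, use the polarization identity

$$i!\,A[v_1,\dots,v_i]=\sum_{I\subseteq[i]}(-1)^{i-|I|}A[v_I,\dots,v_I],\qquad v_I=\sum_{l\in I}v_l\in i(K-x).$$

It gives $|A[v_1,\dots,v_i]|\le Cr^{-i}$. Every vector of the unit ball is a difference of two elements of $K-x$, and multilinearity finishes the proof. ∎

### Proof of Lemma 3.1

Let $\Phi_t$ be the objective minimized in round $t$, and put $d_j=\|\mu_{t+1}^j-\mu_t^j\|_1$. Strong convexity and the optimality of $\mu_t$ give

$$\Phi_t(\mu_{t+1})\ge\Phi_t(\mu_t)+\sum_j\frac{d_j^2}{2\beta_j}.$$

By (4), $\langle\mu_{t+1},f_t\rangle\ge\langle\mu_t,f_t\rangle-\sum_jb_jd_j-2\eta$. Adding these inequalities and minimizing over each $d_j$,

$$\Phi_{t+1}(\mu_{t+1})\ge\Phi_t(\mu_t)+\langle\mu_t,f_t\rangle-\sum_j\frac{\beta_jb_j^2}2-2\eta.$$

Sum over $t$. We have $\Phi_1\ge0$ and $\Phi_{T+1}(\mu_{T+1})\le F_T(y)+\sum_jH_j/\beta_j$ for every $y\in Y$. Substituting $\beta_j$ gives the claim. ∎

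### Proof of Lemma 3.6

For a $\delta$-peak $h$, put $u=\chi(1-(1-h)/\theta)$ and $U=\{h>1-\theta/4\}$. Then $\max u=1$, and $u$ and its derivatives vanish outside $U$. By Lemma 2.1 and (2), $[u]_s\le C_1\theta^{-s}/\delta$ for some $C_1=C_1(s)\ge1$.

Set $c_0=1/(2C_1)$ and $\varepsilon=c_0\theta^s\delta$. The function $g=-2\varepsilon u$ belongs to $\mathcal F_s$, and all its $\varepsilon$-minimizers lie in $U$.

Take an $\varepsilon$-accurate algorithm, padded to make exactly $q=q(\varepsilon)$ queries. Run it on $g$ and on the zero function with the same randomness. If the queries and the output of the zero run all avoid $U$, then the two runs coincide and the run on $g$ fails. So the zero run meets $U$ with probability at least $1/2$.

Let $Z$ be a uniformly chosen one of the $q+1$ points of the zero run. Its law does not depend on $h$, and $\Pr(Z\in U)\ge1/(2q+2)$. By Lemma 2.1, the $\delta$-peaks are uniformly Lipschitz. We can therefore round $Z$ to a finite net while changing every peak by at most $\theta/4$. The law of the rounded point is the required prior. ∎

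### Proof of Lemma 3.7

Let $D$ be the set of functions $\gamma$ on $\operatorname{supp}\pi$ with $|\gamma|\le1/\alpha$ and $\mathbb E_\pi|\gamma|\le1$. Put

$$\Lambda(\gamma,f)=f(x)-(1+\theta)\mathbb E_\pi[\gamma f].$$

We claim that $\min_{\gamma\in D}\Lambda(\gamma,f)\le\delta$ for every $f\in\mathcal F_s$. If $[f]_0\le\delta$, take $\gamma=0$. Otherwise $h=\sigma f/[f]_0$ is a $\delta$-peak for some sign $\sigma$. Let $E=\{h\ge1-\theta/2\}$ and $\gamma=\sigma\mathbf 1_E/\pi(E)\in D$. Then

$$(1+\theta)\mathbb E_\pi[\gamma f]\ge(1+\theta)(1-\theta/2)[f]_0\ge[f]_0\ge f(x),$$

which proves the claim.

The set $D$ is compact and convex, and $\mathcal F_s$ is convex. The function $\Lambda$ is affine in each variable and continuous in $\gamma$. Under these conditions $\min_D\sup_{\mathcal F_s}\Lambda=\sup_{\mathcal F_s}\min_D\Lambda$ [8]. Hence a single $\gamma_x$ satisfies $\Lambda(\gamma_x,f)\le\delta$ for all $f$. Applying this also to $-f$ gives the lemma. ∎

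### Proof of the upper bound in Theorem 3.2

Let $J=\lceil\log_2T\rceil$ and $\theta=1/(J+1)$, and let $Y$ be a finite $1/T$-net of $K$. For $0\le j\le J$, put $\varepsilon_j=c_0\theta^s2^{-j}$.

Lemma 3.6 gives $(2^{-j},\theta,\alpha_j)$-priors $\pi_j$ with $1/\alpha_j=2q(\varepsilon_j)+2$. Let $\gamma^j_x$ be the kernels of Lemma 3.7, and put $A_jf(x)=(1+\theta)\mathbb E_{\pi_j}[\gamma_x^jf]$. Then $|f-A_jf|\le2^{-j}$ on $K$ for all $f\in\mathcal F_s$.

**The maps $\kappa_j$.** Let $\Omega_j=\operatorname{supp}\pi_j\times\{\pm1\}$ and $\rho_j(z,\sigma)=\pi_j(z)/2$. For $x\in K$, define a distribution on $\Omega_j$ by

$$P_j(x;z,\sigma)=\pi_j(z)\Big[(\sigma\gamma^j_x(z))_++\tfrac12\big(1-\mathbb E_{\pi_j}|\gamma^j_x|\big)\Big].$$

Under this distribution, $(1+\theta)\sigma f(z)$ has mean $A_jf(x)$. Its density with respect to $\rho_j$ is at most $3/\alpha_j$.

For $y\in Y$, start from $(z_{J+1},\sigma_{J+1})=(y,1)$. For $j=J,\dots,0$, draw $(z_j,\sigma)$ from $P_j(z_{j+1};\cdot)$ and set $\sigma_j=\sigma\sigma_{j+1}$. Let $\kappa_j(y)$ be the law of $(z_j,\sigma_j)$. Mixtures and sign changes preserve the density bound, so

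$$\mathrm{KL}(\kappa_j(y)\|\rho_j)\le\ln(3/\alpha_j)\le H_j:=3\ln(2+q(\varepsilon_j)).$$

**The decomposition.** Put $a_j=(1+\theta)^{J+1-j}\,\mathbb E[\sigma_jf(z_j)]$. Then $a_J=A_Jf(y)$ is within $1/T$ of $f(y)$. For $1\le j\le J$, conditioning on $(z_j,\sigma_j)$ gives

$$a_j-a_{j-1}=(1+\theta)^{J+1-j}\,\mathbb E\big[\sigma_j(f-A_{j-1}f)(z_j)\big].$$

Thus (4) holds with $\eta=1/T$ and

$$g_0(z,\sigma)=(1+\theta)^{J+1}\sigma f(z),\qquad g_j(z,\sigma)=(1+\theta)^{J+1-j}\sigma\,(f-A_{j-1}f)(z).$$

Since $(1+\theta)^{J+1}\le e$, we may take $b_j=6\cdot2^{-j}=6c_0^{-1}(J+1)^s\varepsilon_j$.

**The regret.** Discard each level with $H_j>T$ and add its $b_j$ to $\eta$. Restricting the comparator to $Y$ costs at most $C$, because the losses are $C$-Lipschitz. Lemma 3.1 now gives

$$R_T\le C+2\sum_{j=0}^Jb_j\min\{T,\sqrt{TH_j}\}\le C(J+1)^{s+1}\Psi_T,$$

where the additive constant is absorbed using $\Psi_T\ge\sqrt{\ln2}$. ∎

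### Proof of Lemma 3.8

Take a $c\delta$-net $Y$ such that rounding to $Y$ changes each $f\in\mathcal F_s$ by at most $\delta$. We may assume $\ln|Y|\le Cn\ln(2/\delta)$.

Query $f$ at $M=\lceil8(\alpha\delta)^{-2}\ln(4|Y|)\rceil$ independent points $Z_l$ drawn from the prior. Using the kernels of Lemma 3.7, put

$$\hat f(y)=\frac2M\sum_l\gamma_y(Z_l)f(Z_l).$$

This is an average of independent terms bounded by $2/\alpha$, and its bias is at most $\delta$. By Hoeffding's inequality and a union bound, $|\hat f-f|\le2\delta$ on all of $Y$ with probability at least $1/2$. On this event a minimizer of $\hat f$ is $5\delta$-optimal on $K$. Hence $q(5\delta)\le M$, and taking logarithms gives the claim. ∎

### Proof of Lemma 3.9

Let $r=\delta^{1/s}$. Take a $c\delta$-net $Y$ with rounding map $y(\cdot)$ such that $|h(x)-h(y(x))|\le1/4$ for all $x\in K$ and all $\delta$-peaks $h$. Again $\ln|Y|\le Cn\ln(2/\delta)$.

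The sets $E_h=\{y\in Y:h(y)\ge1/2\}$ form a finite family of nonempty sets. Apply the minimax theorem to its incidence matrix. We obtain a value $\alpha>0$, a $(\delta,1,\alpha)$-prior on $Y$, and a finitely supported distribution $\nu$ on $\delta$-peaks with

$$\Pr_{h\sim\nu}(y\in E_h)\le\alpha\qquad(y\in Y).$$

If $\alpha>1/16$, the regret bound follows from (7). Otherwise let $d\ge1$ be the largest integer such that $M=2^d$ satisfies $M^2\alpha\le1/4$. Then $\ln(1/\alpha)\le5d$.

**Peaks with small overlap.** Draw $h_1,\dots,h_M$ independently from $\nu$, and let $x_i$ be a maximizer of $h_i$, chosen as a function of $h_i$. Put $L=\lceil\ln|Y|\rceil+2$. Consider two properties.

- (a) $y(x_i)\notin E_{h_l}$ whenever $i\ne l$.
- (b) Each $y\in Y$ belongs to $E_{h_i}$ for fewer than $L$ indices $i$.

Property (a) fails with probability at most $M^2\alpha\le1/4$. Property (b) fails with probability at most $|Y|(M\alpha)^L\le|Y|8^{-L}\le1/4$. Fix an outcome with both properties.

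Put $\varphi_i=\chi(h_i)$. By (a), $\varphi_l(x_i)=\mathbf 1\{l=i\}$. By (b), fewer than $L$ of the $\varphi_i$ are nonzero at any point of $K$. By Lemma 2.1 and (2), $[\varphi_i]_j\le Cr^{-j}$ for $j\le s$.

**Adding the peaks.** Let $k=s+\lceil s\ln L\rceil$, so that $s<k\le C\ln(2n/\delta)$. For $I\subseteq[M]$, put $S_I=\sum_{i\in I}\varphi_i^k$. At a point where $S_I\le1$, Hölder's inequality gives

$$\sum_{i\in I}\varphi_i^{k-s}\le L^{s/k}S_I^{1-s/k}\le e.$$

Apply (2) with $\psi(t)=t^k$, $\lambda=k$ and $\omega=\varphi_i^{k-s}$, and sum over $i\in I$. This gives $\|D^jS_I\|\le C(k/r)^j$ for $1\le j\le s$ at every such point. Where $S_I>1$, the function $\chi(S_I)$ is locally constant. Another application of (2) therefore gives $[\chi(S_I)]_s\le Ck^s/\delta$.

With $a=c\delta/k^s$, the function $a\chi(S_I)$ belongs to $\mathcal F_s$ and equals $a\mathbf 1\{i\in I\}$ at $x_i$. Identify $[M]$ with $\{0,1\}^d$, and take the $d$ sets $I_b=\{w:w_b=1\}$. Lemma A.1 completes the proof. ∎

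### Proof of the lower bound in Theorem 3.2

Terms of $\Psi_T$ with $\varepsilon<1/T$ are at most $1$, so (7) covers them. For $\varepsilon\ge1/T$, put $\delta=\varepsilon/5$ and take $\alpha$ from Lemma 3.9. By Lemma 3.8,

$$\varepsilon\min\Big\{T,\sqrt{T\ln(2+q(\varepsilon))}\Big\}\le C\delta\min\Big\{T,\sqrt{T\ln(1/\alpha)}\Big\}+C\delta\sqrt{T\ln(2n/\delta)}.$$

By Lemma 3.9, the first term is at most $C\ln^s(2nT)R_T$. By (7), the second is at most $C\sqrt{\ln(2n)}\,R_T$. Both estimates use only i.i.d. losses. ∎

### Proof of Theorem 3.3

**Upper bound.** Let $\delta=\varepsilon/5$. By Lemma 2.1, each $\delta$-peak $h$ has $[h]_1\le C/r$ and $[h]_2\le C/r^2$. Take a set $X$ attaining $V(cr)$. For small $c$, its convex hull contains a point where $h\ge3/4$.

By (6), with $k=\lceil C/r^2\rceil$, some average of $k$ points of $X$ has $h\ge1/2$. So the law of the average of $k$ independent uniform points of $X$ is a $(\delta,1,|X|^{-k})$-prior. Apply Lemma 3.8.

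**Lower bound.** Let $\eta=C_2r$ for a large constant $C_2$. If $\eta\ge1/2$, then $V(2\eta)=1$ and there is nothing to prove. Otherwise $\delta=\varepsilon/c_0\le1$, and Lemma 3.6 gives a $(\delta,1,\alpha)$-prior $\pi$ with $1/\alpha=2q(\varepsilon)+2$.

For each linear functional $\ell$ of dual norm one, the function $\chi(1-(\max_K\ell-\ell)/\eta)$ is a $\delta$-peak. Hence the cap $\{\ell\ge\max_K\ell-\eta\}$ has $\pi$-measure at least $\alpha$.

Take an $\eta$-net of the dual sphere with at most $(3/\eta)^n$ elements. With positive probability, $M=\lfloor\alpha^{-1}n\ln(3/\eta)\rfloor+1$ samples from $\pi$ meet the caps of all its elements. Since $K$ has diameter one, every functional of norm one then comes within $2\eta$ of its maximum at some sample. By separation, $V(2\eta)\le M$. Taking logarithms finishes the proof. ∎

### Proof of Corollary 3.4

Statements 2 and 3 are equivalent by Theorem 3.3.

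Suppose $\ln(2+q(\varepsilon))\le P\varepsilon^{-A}$ with $P=\mathrm{polylog}(n)\ge1$ and $A\ge2$. Then $\Psi_T\le\sqrt P\,T^{1-1/A}$, and Theorem 3.2 gives statement 1 with $a=1/(2A)$.

Conversely, assume statement 1 and take $T=\lceil\ln(2+q(\varepsilon))\rceil$. Then $\Psi_T\ge\varepsilon T/2$, so Theorem 3.2 gives $\varepsilon T^a\le\mathrm{polylog}(n)\ln^s(2nT)$. Hence $T\le\mathrm{poly}(\ln n,1/\varepsilon)$. ∎

### Proof of Corollary 3.5

Put $\tau=1-1/p$. Here $\|\cdot\|=\frac12\|\cdot\|_p$. By Theorem 3.2 it suffices to estimate $\Psi_T$.

**Upper bound.** The $\ell_1$ ball lies in $K$ and contains $n^{-\tau}K$. So $V(\eta)\le2n$ for $\eta\ge\tau\ln n$. By Theorem 3.3, the terms of $\Psi_T$ with $\varepsilon\ge(C\tau\ln n)^s$ are at most $C\sqrt{T\ln(2n)}$.

Terms with $\varepsilon<1/T$ are at most $1$. For the remaining terms, $q(\varepsilon)\le(CT)^n$, so they are at most $C(\tau\ln n)^s\sqrt{\ln(2T)}\min\{T,\sqrt{nT}\}$.

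**Lower bound.** We always have $\Psi_T\ge c\sqrt T$, so assume $\tau>0$. Take at least $2^{n/6}$ words $w\in\{\pm1\}^n$ at pairwise distance at least $n/4$. Each $\ell_w=n^{-\tau}\langle w,\cdot\rangle$ has maximum $1$ on $K$. For $w\ne w'$, Hölder's inequality gives

$$\max_K\tfrac12(\ell_w+\ell_{w'})\le(3/4)^\tau\le1-\tau/4.$$

So the caps $\{\ell_w>1-\tau/4\}$ are disjoint, and $V(\tau/10)\ge2^{n/6}$. Theorem 3.3 with $\varepsilon=(c\tau)^s$ gives $cn\le\ln(2+q(\varepsilon))+C\ln(2n/\varepsilon)$. Therefore $\tau^s\min\{T,\sqrt{nT}\}\le C\sqrt{\ln(2n)}\,\Psi_T$. ∎

### Proof of Theorem 4.1

**Upper bound.** Let $\Omega_j$ be the set of sequences of $2^j$ vertices, and let $\rho_j$ be uniform on it. We may take $H_j=2^j\ln V_0$. Write $\bar\omega$ for the average of a sequence $\omega$. Choose $J$ with $2^J\ge\sqrt T$, and let $Y$ list the points $\bar\omega$ for $\omega\in\Omega_J$.

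To *halve* a sequence $\omega=(v_1,\dots,v_{2k})$, keep one member of each pair $(v_{2i-1},v_{2i})$, chosen by an independent fair sign $\xi_i$. The resulting sequence $\omega'$ has average

$$\bar\omega'=\bar\omega+\sum_{i=1}^k\xi_i\frac{v_{2i-1}-v_{2i}}{2k}.$$

Each partial sum is an average of $2k$ vertices, so it lies in $K$. By (5), $|f(\bar\omega)-\mathbb Ef(\bar\omega')|\le1/(8k)$.

Let $\kappa_j$ be the law after $J-j$ halvings. Put $g_0=f$, and $g_j(\omega)=f(\bar\omega)-\mathbb Ef(\bar\omega')$ for $j\ge1$. The sum in (4) telescopes, with $\eta=0$, $b_0=1$ and $b_j=2^{-j}/4$. By (6), restricting the comparator to $Y$ costs at most $\sqrt T/2$. Lemma 3.1 bounds the regret by

$$\sqrt{2T\ln V_0}\Big(1+\frac14\sum_{j\ge1}2^{-j/2}\Big)+\frac{\sqrt T}2\le3\sqrt{T\ln V_0}.$$

A product of $N$ simplices has $V_0=m^N$, and $R_T\le2T$ always holds.

**Lower bound.** Take the code in $[m]^N$ from Appendix A. For each word $w$, put $S_w(x)=\frac1N\sum_ix_{i,w_i}$. For distinct words, $S_w+S_{w'}\le7/4$. So the functions $\chi(8S_w-7)$ have disjoint supports. Each equals $1$ at the vertex indexed by $w$, and each has $[\cdot]_2\le C$.

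A constant multiple of any sum of these functions is therefore in $\mathcal F_2$. Index a subcode by $\{0,1\}^d$, with $d\ge cN\ln m$. Summing over the words whose $b$-th index bit is $1$ gives the functions required by Lemma A.1. ∎

### Proof of Theorem 4.2

Let $R$ be the worst-case regret of (3). By (7), $R\ge\sqrt T/4$, and we may assume $R\le T/1024$.

Let $F$ be a sum of at most $T$ losses, and let $d\mu_F\propto e^{-\beta F}d\pi$. By Jensen's inequality and telescoping, the total loss of the Gibbs rule on these losses is at least

$$-\beta^{-1}\ln\int e^{-\beta F}d\pi=\langle\mu_F,F\rangle+\beta^{-1}\mathrm{KL}(\mu_F\|\pi).$$

Padding the sequence with zero losses, we obtain

$$\langle\mu_F,F\rangle-\min F\le R,\qquad\mathrm{KL}(\mu_F\|\pi)\le\beta R.\tag{8}$$

**$\beta$ must be large.** Let $k=\lfloor T/(32R)\rfloor$. Then $32\le k\le\sqrt m/8$ and $k\ge T/(64R)$. Take $k$ disjoint blocks of $Q=\lfloor m/k\rfloor\ge7\sqrt m$ coordinates. Choose a coordinate $w_b$ from each block, independently and uniformly, and put

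$$S(x)=\frac1k\sum_{b=1}^k\big(1-e^{-kx_{w_b}}\big).$$

For fixed $x$, the quantity $kS(x)$ is a sum of independent $[0,1]$ variables with total mean at most $k/Q$. Chernoff's bound gives $\Pr(S(x)\ge1/2)\le(2e/Q)^{k/2}\le m^{-k/4}$. So we can fix $w$ such that $E=\{S\ge1/2\}$ has $\pi(E)\le m^{-k/4}$.

Since $[S]_2\le2k$, the loss $f=-S/(2k)$ is in $\mathcal F_2$. Since $\max S\ge1-1/e$, we have $f\ge\min f+1/(16k)$ outside $E$. Apply (8) to $F=Tf$. Its first inequality gives $\mu_F(E)\ge1/2$. Its second inequality and data processing then give

$$\beta R\ge\frac12\ln\frac1{\pi(E)}-\ln2\ge\frac k{16}\ln m\ge\frac{T\ln m}{1024R}.\tag{9}$$

**$\beta$ must be small.** For $\zeta\in[-1,1]$, the loss $f_\zeta=\frac12\big(x_1(1-x_1)+\zeta x_1\big)$ is in $\mathcal F_2$ and has minimum $\frac12\min\{0,\zeta\}$. Play it for $\lceil T/2\rceil$ rounds. By (8), the resulting Gibbs law satisfies

$$\mathbb E[x_1(1-x_1)]+\big(\zeta\,\mathbb Ex_1-\min\{0,\zeta\}\big)\le4R/T\le1/8.$$

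Both terms on the left are nonnegative. Thus $\mathbb Ex_1\le1/8$ at $\zeta=1$, and $\mathbb Ex_1\ge7/8$ at $\zeta=-1$. By continuity, some $\zeta$ gives a Gibbs law $\mu$ with $\mathbb E_\mu x_1=1/2$. For this law, $\mathrm{Var}_\mu(x_1)\ge1/8$.

Continue with $\lfloor T/4\rfloor$ pairs of losses $x_1,-x_1$, followed by zeros. Let $d\mu^u\propto e^{-ux_1}d\mu$. Its density with respect to $\mu$ is at least $e^{-u}$. Each pair leaves the cumulative loss unchanged and costs the learner

$$\mathbb E_\mu x_1-\mathbb E_{\mu^\beta}x_1=\int_0^\beta\mathrm{Var}_{\mu^u}(x_1)\,du\ge\frac{1-e^{-\beta}}8.$$

The first phase has nonnegative regret, so $R\ge T(1-e^{-\beta})/64$. Since $R\le T/1024$, this implies $\beta\le128R/T$. Combining with (9) gives $R^3\ge2^{-17}T^2\ln m$. ∎
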